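# Limits of Locality and Singularity for Coarser Notions of Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A program is robust if each of its relaxed computations behaves like a sequentially consistent (SC) one. Derevenetc, Meyer, and Schweizer take the behavior to be the happens-before trace. They prove that one delaying thread suffices to violate robustness (locality) and, without lightweight fences, that one delayed store does (singularity).

We study how much of the trace these results need. The setting is that of singularity: partial store order with full fences. If we keep the source of every load and only the last store to every address, robustness does not change and singularity holds. If we forget the sources, or the position of unread stores in the store order, then locality fails and the number of delayed stores needed for a violation has no computable bound.

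In both cases robustness becomes undecidable, already for two non-deterministic finite-state threads. In particular, reads-from robustness and robustness up to the values read are undecidable for TSO and PSO with full fences.

## 1 Introduction

Programmers reason about interleavings, while processors buffer stores. Robustness connects the two. It asks that every computation of a program on the relaxed architecture has an SC computation with the same behavior. A compiler can then add fences until this is the case.

The number of fences depends on what counts as behavior. The usual choice is the happens-before trace [16]. Besides the values that the threads read and write, it records the source of every load and the order of all stores to every address. For this choice, Derevenetc, Meyer, and Schweizer [11] prove locality and singularity, and derive a linear-size reduction of robustness to SC reachability.

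A trace, however, contains more than a program can see. A thread cannot tell apart two stores of the same value, and no load reveals where an unread store went in the store order. Lamport's definition of SC speaks only of the result of an execution [13], and reads-from robustness [8] drops the store order altogether. Coarser notions accept more programs, so one would like to extend locality and singularity to them.

We show how far this is possible. Throughout, programs are finite-state and non-deterministic, and they may use full fences but no lightweight ones. The model of [11] is then partial store order (PSO).

Our first result says that most of the store order can go. *Keeping the sources and the last store to each address gives the same robust programs as keeping the trace, and one delayed store still suffices* (Theorem 1).

Our main results concern two ways of forgetting more. Notions of *type I* forget the position of unread stores. They may keep all sources and the order among all stores that are read. Notions of *type II* forget the sources. They may keep the entire store order, and hence the final memory. Both types keep the values.

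For every notion of either type, locality fails (Proposition 1). Singularity fails without any effective substitute: *no computable function of the program size bounds the number of delayed stores needed for a violation* (Theorem 3). No other method can recover the reduction to finite-state reachability either: *robustness is undecidable for two threads, even if a violation, when one exists, is promised to need only one delayed store* (Theorem 2). For type I, undecidability also holds under total store order (TSO).

## 2 Related Work

Locality was first proved for TSO [6] and turned into an instrumentation in [5]. Singularity is due to [11]. Figure 1 compares these results with ours.

| Kept besides the values | Locality | Delayed stores needed | Robustness |
|---|---|---|---|
| sources, store order [11] | holds | one | decidable |
| sources, last stores | holds | one | same as first row |
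| sources, order of read stores | fails | no computable bound | undecidable |
| sources | fails | no computable bound | undecidable |
| store order | fails | no computable bound | undecidable |
| last stores | fails | no computable bound | undecidable |
| nothing | fails | no computable bound | undecidable |

*Fig. 1. Notions of behavior under PSO with full fences. All rows but the first are proved here.*

Conrado and Pavlogiannis [8] introduced reads-from robustness, the fourth row. For models such as release/acquire, they give an algorithm that either solves reachability or reports that the program is not reads-from robust. This does not decide reads-from robustness, and we know of no earlier result on its decidability for TSO or PSO.

Conrado, Spengler, Atig, and Pavlogiannis [9] place trace robustness in PSPACE for all prefix-closed models definable in Kleene algebra with tests. They also prove it undecidable for the Relaxed model, by a reduction from reachability in that model. This route is closed for TSO and PSO, where reachability is decidable [3]. Our undecidable problems thus lie between two decidable ones, comparing traces and comparing reachable control states.

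Alur, McMillan, and Peled [2] proved that SC of a finite-state memory implementation is undecidable. There the memory is part of the input, and Bingham, Condon, and Hu [4] point out that the formulation admits behaviors that are not prefix-closed. Here the memory is fixed. Moreover, a robust program must account for every partial computation, including those in which a load returns an unexpected value.

We borrow several ideas. Comparing sources and last stores is view equivalence from database theory [14]. Theorem 1 is similar in spirit to Yannakakis's characterization of conflict serializability as view serializability of all subsets of transactions [17]. Treating a store and its load as an interval that other stores must avoid underlies the NP-hardness proofs in [12, 14]. Our lockstep mechanism schedules two non-colliding tokens, a setting from [10]. Expressing a disjunction by a choice of alignment is familiar from lower bounds for the Fréchet distance [7].

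## 3 The Loss of Locality on an Example

Consider message passing with $n$ writers. All addresses are initially $0$. We write $\mathsf{await}(f{=}v)$ for a load of $f$ followed by an assertion that it returned $v$.

$$
\begin{aligned}
\text{writer } i:&\quad d\leftarrow 1;\ f_i\leftarrow 1 \qquad\qquad (1\le i\le n)\\
\text{reader}:&\quad \mathsf{await}(f_1{=}1);\ \dots;\ \mathsf{await}(f_n{=}1);\ \mathsf{load}\ d
\end{aligned}
$$

For $n\ge2$, one delay gives a cyclic trace. Writer 1 buffers its store to $d$, the reader obtains $d$ from writer 2, and the buffered store arrives afterwards. The reader has seen only ones, as it would under SC.

In fact, take any computation in which the load of $d$ is absent or returns $1$. We rearrange it into an SC computation with the same values. First execute the stores to $d$. Then run the reader, placing each flag store that it reads directly before the load. Finally execute the remaining flag stores.

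We are free to order the stores to $d$. Keeping their original order preserves the store order. Alternatively, putting the one that is read last preserves the sources.

So if either ingredient of the trace is dropped, a violation has to load $0$ from $d$. This is impossible under SC. Under PSO it is possible, but all $n$ writers have to delay a store.

## 4 Concurrent Programs

*Syntax.* We use the language of [11] without the lightweight `fence`. A program is a finite set of threads over a finite data domain. Each thread has a non-deterministic finite control and executes loads, stores, local assignments, assertions, and the full fence `scfence`. A failing assertion blocks its thread. The size of program $\mathcal P$ is $|\mathcal P|$.

*Semantics.* Each thread has one FIFO buffer per address. A store is *issued* into its buffer and later *lands* in memory. A load returns the thread's newest buffered value for the address if there is one, and the value in memory otherwise. An `scfence` requires the thread's buffers to be empty.

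A *computation* is a finite run that starts with all values $0$ and ends with empty buffers. Threads may stop anywhere. A store is *delayed* if its thread performs an action between its issue and its landing. In a TSO computation, the stores of each thread land in the order of issue. In an SC computation, they land immediately.

Loads and stores are called *accesses*. The *time* of a load is the moment it executes, and the time of a store is the moment it lands. A store is *fenced* if the next instruction is `scfence`.

## 5 Robustness

The *history* of a computation gives, for each thread, its actions in program order, with addresses and values. If two computations have the same history, we identify their actions. To obtain an SC computation with a given history, it suffices to interleave the accesses so that every load returns the latest value stored. Local actions and fences can then be put back.

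The *trace* adds three relations to the program order. The source relation leads from a store to the loads that read it. The store order arranges the stores to each address by time. The conflict relation leads from a load to the stores that overwrite its source, which may be the initial value. We use two known results.

**Lemma 1 ([16]).** *A computation has the trace of an SC computation if and only if its trace is acyclic.*

**Lemma 2 (Singularity [11, Theorem 2]).** *If a program without lightweight fences has a computation with a cyclic trace, it has such a computation with exactly one delayed store.*

Each of the following equivalences requires equal histories.

| Equivalence | Additionally requires the same |
|---|---|
| $\equiv_{\rm hb}$ | sources and store order |
| $\equiv_{\rm view}$ | sources and last store to each address |
| $\equiv_{\rm read}$ | sources and store order among the stores that are read |
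| $\equiv_{\rm st}$ | store order |
| $\equiv_{\rm val}$ | (nothing) |

Given an equivalence $\equiv$, an *$\equiv$-violation* is a computation that is not equivalent to any SC computation of the program. A program without one is *$\equiv$-robust*. The notion of [11] is $\equiv_{\rm hb}$-robustness. We say that $\equiv$ has

- *type I* if ${\equiv_{\rm read}}\subseteq{\equiv}\subseteq{\equiv_{\rm val}}$, and
- *type II* if ${\equiv_{\rm st}}\subseteq{\equiv}\subseteq{\equiv_{\rm val}}$.

Reads-from equivalence has type I, and $\equiv_{\rm val}$ has both types. We treat all equivalences of a type at once. The violations we construct are $\equiv_{\rm val}$-violations, and the SC computations we construct match up to $\equiv_{\rm read}$ or $\equiv_{\rm st}$, respectively.

In Section 3, at most one store per address is read. The argument given there therefore proves the following.

**Proposition 1 (No Locality).** *Let $\equiv$ have type I or II. For every $n\ge1$ there is a fence-free program with $n+1$ threads that is not $\equiv$-robust, and where $n$ threads delay stores in every $\equiv$-violation.*

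## 6 Singularity up to Views

**Theorem 1 (Views).** *Let ${\equiv_{\rm hb}}\subseteq{\equiv}\subseteq{\equiv_{\rm view}}$. A program is $\equiv$-robust if and only if it is $\equiv_{\rm hb}$-robust. If it is not, it has an $\equiv$-violation with exactly one delayed store.*

*Proof.* An $\equiv_{\rm hb}$-robust program is clearly $\equiv$-robust. For any other program, Lemmas 1 and 2 give a computation $\tau$ with a cyclic trace and one delayed store. Let $E$ be the set of nodes of the trace from which a cycle can be reached, and let $\tau'$ be the restriction of $\tau$ to $E$.

The set $E$ is closed under predecessors. Hence every thread keeps a prefix of its actions and every remaining load keeps its source. Deleting stores neither violates the FIFO order nor disables a fence. So $\tau'$ is a computation, and its trace is the subgraph induced by $E$. In this graph *every node has a successor*.

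Suppose $\sigma\equiv_{\rm view}\tau'$ for an SC computation $\sigma$, and let $e$ be the final action of $\sigma$. It has no successor in program order or in the source relation. If $e$ is a store, it is the last one to its address in $\sigma$, and thus in $\tau'$. If $e$ is a load, it reads such a last store or an address that is never written. In either case $e$ has no store-order or conflict successor in $\tau'$, a contradiction.

So $\tau'$ is an $\equiv$-violation. It delays at most one store, and at least one because its trace is cyclic. ∎

## 7 Schedules

Both lower bounds rest on one construction. It gives two threads that can always run one after the other. They can also overlap, unless they have guessed a solution to an instance of Post's correspondence problem (PCP).

### 7.1 Gates

A *gate* $g$ is initially open. Its owner alternates $\mathsf{close}(g)$ and $\mathsf{open}(g)$, and one other thread executes $\mathsf{pass}(g)$. A *flag* $f$ is set once by $f\leftarrow1$ and tested by $\mathsf{await}(f{=}1)$. An interleaving of sequences of these operations is a *schedule* if gates are passed only while open and flags are awaited only after being set.

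We encode a gate by one address, in one of two ways.

| | $\mathsf{close}(g)$ | $\mathsf{open}(g)$ | $\mathsf{pass}(g)$ |
|---|---|---|---|
| Encoding I | $g\leftarrow1$ | $\mathsf{await}(g{=}1)$ | $g\leftarrow0$ |
| Encoding II | $g\leftarrow1$ | $g\leftarrow0$ | $\mathsf{await}(g{=}0)$ |

**Lemma 3 (Gates).** *Assume every close has a matching open. In both encodings, an interleaving is a schedule if and only if all its awaits succeed under SC.*

*Proof.* For flags and for Encoding II this is immediate. In Encoding I, an open loads $1$ exactly if no pass has occurred since the preceding close. ∎

The encodings hide when a gate was passed. In Encoding I, a successful open reads from the preceding close, so in a schedule no pass is ever read. In Encoding II, every gate has a single writer. We will repeatedly use that the stores of one thread to one address have the same store order in all computations with the same history.

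### 7.2 Tests

For words $u=u_1\cdots u_k$ and $v=v_1\cdots v_l$ over $\{a,b\}$, let

$$
\mathrm{ask}(u)=u_1\#\cdots u_k\#\,a\#,\qquad
\mathrm{offer}(v)=(\bar v_1\#ab\#)\cdots(\bar v_l\#ab\#),
$$

where $\bar a=b$ and $\bar b=a$. We write $\sqsubseteq$ for the subsequence relation.

**Lemma 4 (Embedding).** *If $|u|\le|v|$, then $\mathrm{ask}(u)\sqsubseteq\mathrm{offer}(v)$ if and only if $u\ne v$.*

The proof is in the appendix. A PCP instance is a pair of morphisms $\varphi,\psi:\{1,\dots,m\}^*\to\{a,b\}^*$. A solution is a non-empty word $p$ with $\varphi(p)=\psi(p)$. It is undecidable whether a solution exists [15]. Let $\kappa$ be the injective morphism with $\kappa(i)=a^ib$.

We define six pieces of code, called *jobs*. Jobs $P$ and $Q$ guess non-empty index words $p$ and $q$. Jobs $R_1,\dots,R_4$ guess words $r_1,\dots,r_4\in\{a,b\}^*$. The six words form a *choice*. They are compared in eight *tests*, each with a host and a guest.

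| Test | Host, word $v$ | Guest, word $u$ | Test | Host, word $v$ | Guest, word $u$ |
|---|---|---|---|---|---|
| 1 | $P,\ \kappa(p)$ | $R_1,\ r_1$ | 5 | $P,\ \varphi(p)$ | $R_3,\ r_3$ |
| 2 | $R_1,\ r_1$ | $Q,\ \kappa(q)$ | 6 | $R_3,\ r_3$ | $Q,\ \psi(q)$ |
| 3 | $Q,\ \kappa(q)$ | $R_2,\ r_2$ | 7 | $Q,\ \psi(q)$ | $R_4,\ r_4$ |
| 4 | $R_2,\ r_2$ | $P,\ \kappa(p)$ | 8 | $R_4,\ r_4$ | $P,\ \varphi(p)$ |

Each pair in $\{P,Q\}\times\{R_1,\dots,R_4\}$ shares exactly one test. A test is *satisfied* if $\mathrm{ask}(u)\sqsubseteq\mathrm{offer}(v)$. A choice is *blocking* if it satisfies no test.

**Lemma 5 (Blocking).** *In a blocking choice, $p$ is a solution and $r_1=\kappa(p)$. Every solution $p$ extends to a blocking choice.*

*Proof.* By Lemma 4, an unsatisfied test has $u=v$ or $|u|>|v|$. Tests 1 to 4 form a cycle, so the length cannot grow in any of them, and $\kappa(p)=r_1=\kappa(q)=r_2$. Likewise $\varphi(p)=\psi(q)$. Conversely, for a solution take $q=p$, $r_1=r_2=\kappa(p)$, and $r_3=r_4=\varphi(p)$. Then $u=v$ in every test. ∎

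Each test has three gates of its own, named $a$, $b$, and $\#$, which belong to the thread running the host. To *flash* a gate is to open it and close it again. The host flashes the gates in the order $\mathrm{offer}(v)$. The guest passes them in the order $\mathrm{ask}(u)$.

A job is a loop. Each iteration guesses one letter and executes the corresponding operations for each of the job's tests. After the loop come the final passes $a\#$ of the tests where the job is the guest. This needs only finite control.

### 7.3 Lockstep

We combine the jobs into *main blocks* $M_A$ and $M_B$ for two threads $A$ and $B$. Each thread $T$ owns three *ring gates* $T_i$, with $i$ taken modulo 3. If $T'$ is the other thread, *step $i$* of $T$ is

$$\mathsf{close}(T_i);\ \mathsf{pass}(T'_i);\ \mathsf{open}(T_{i-1}),$$

where the open is omitted for $i=1$. Block $M_T$ consists of steps $1,\dots,36$ and ends with $\mathsf{open}(T_{36})$. We make four kinds of insertions.

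1. Thread $B$ sets a flag $\mathit{go}$ after step 1. Thread $A$ awaits it before step 1.
2. Thread $A$ runs $P$ after step 12 and $Q$ after step 24. Thread $B$ runs $R_1,\dots,R_4$ after steps 25, 28, 31, and 34. These numbers are the *positions* of the jobs.
3. For a job at position $j$, the gates of the tests it hosts are closed after step $j-2$ and opened after step $j+2$.
4. Thread $A$ has a *mark* after step 1. Thread $B$ has a mark after step 23.

A mark does nothing. We write $M_T[o]$ for the block in which operation $o$ replaces the mark.

A choice fixes the operations of both blocks. Each block ends with all its gates open, so running $M_B$ and then $M_A$ is always a schedule. We call it the *serial* schedule. A schedule is *early* if the mark of $A$ precedes the mark of $B$.

**Proposition 2 (Schedules).** *A choice has an early schedule if and only if it is not blocking.*

The ring gates make the threads advance together once both have started. Their offset is fixed, up to one step, when $A$ starts. The positions are chosen so that each offset available in an early schedule aligns exactly one pair of jobs. The threads get past this pair exactly if its test is satisfied. The full proof is in the appendix.

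## 8 Undecidability

**Theorem 2 (Undecidability).** *Let $\equiv$ have type I or II. Under PSO with full fences, $\equiv$-robustness is undecidable for programs with two threads and 33 one-bit addresses. This holds even under the promise that the program is $\equiv$-robust or has an $\equiv$-violation with exactly one delayed store. For type I, the same holds under TSO. For type II, it holds with a single writer per address.*

*Proof.* Given a PCP instance, use the encoding that matches the type. Let $x$ be a new gate owned by $B$, and let $z$ be a new address. The program is

$$
\begin{aligned}
A:&\quad M_A[\mathsf{pass}(x)];\ \mathsf{load}\ z\\
B:&\quad M_B[\mathsf{close}(x)];\ z\leftarrow1;\ \mathsf{open}(x).
\end{aligned}
$$

Every store except $z\leftarrow1$ is fenced. The addresses are 24 test gates, six ring gates, $\mathit{go}$, $x$, and $z$. Call a computation *complete* if both threads execute their final access, all awaits load the asserted value, and the load of $z$ returns $0$.

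*A computation with a cyclic trace is complete.* No load reads from a buffer. Hence source, store-order, and conflict edges go forward in time. So does the program order between accesses, except possibly from $z\leftarrow1$ to $\mathsf{open}(x)$. A simple cycle must use this pair.

The cycle can leave $\mathsf{open}(x)$ only towards $\mathsf{pass}(x)$, which is therefore later in time. It then moves forward in time until it returns to $z\leftarrow1$. The accesses of $B$ before $z\leftarrow1$ are too early to be used. So the cycle returns through a conflict edge from the load of $z$, which has thus returned $0$.

Both threads have reached their final access, so all earlier assertions succeeded. In Encoding I, the final load $\mathsf{open}(x)$ returns $1$ because it precedes $\mathsf{pass}(x)$. This proves the claim. By Lemma 1, only complete computations can be violations.

*A complete computation is a violation if and only if its choice is blocking.* Suppose an SC computation has the same history. Its load of $z$ precedes $z\leftarrow1$, so $\mathsf{pass}(x)$ precedes $\mathsf{open}(x)$. By Lemma 3, $\mathsf{pass}(x)$ then precedes $\mathsf{close}(x)$, and the main blocks follow an early schedule. By Proposition 2, the choice is not blocking.

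Conversely, for a choice that is not blocking, take an early schedule and append $\mathsf{load}\ z$, $z\leftarrow1$, and $\mathsf{open}(x)$. This is an SC computation with the same history. In Encoding II, every address has one writer, so the store orders agree. In Encoding I, every open reads from the preceding close in both computations, and the loads of $\mathit{go}$ and $z$ have only one possible source. The stores that are read belong, for each address, to one thread. So the computations are $\equiv_{\rm read}$-equivalent.

*Every choice occurs in a complete computation with one delayed store.* Run $B$ through $\mathsf{open}(x)$ with $z\leftarrow1$ kept in the buffer. Then run $A$, and finally let the store land. In Encoding I, no store of $B$ follows $z\leftarrow1$, so this is a TSO computation.

By Lemma 5, the program is robust exactly if the instance has no solution. For type I this carries over to TSO, because every TSO computation is a PSO computation. ∎

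SC reachability is decidable for finite-state programs. Hence no computable instrumentation reduces these robustness problems to it.

## 9 Delays

**Theorem 3 (Delays).** *Let $f$ be a computable function and $n\ge1$. Under PSO with full fences, the following programs over one-bit addresses exist.*

1. *A program $\mathcal P$ with $n+2$ threads that, for every $\equiv$ of type I, is not $\equiv$-robust, and where every $\equiv$-violation reaches a state in which $n$ threads each buffer more than $f(|\mathcal P|)$ delayed stores.*
2. *A program $\mathcal P$ with four threads that, for every $\equiv$ of type II, is not $\equiv$-robust, and where every $\equiv$-violation reaches a state in which one thread buffers more than $f(|\mathcal P|)$ delayed stores.*

This does not follow from Theorem 2, whose violations need only one delay. We replace the store to $z$ by *counter threads*, which contain no fences:

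$$D_k:\quad \mathbf{loop}\ \{\,z_k\leftarrow1;\ c_k\leftarrow1;\ c_k\leftarrow0\,\}.$$

Each iteration of $R_1$ additionally executes $\mathsf{await}(c_k{=}1);\ \mathsf{await}(c_k{=}0)$ for every counter thread. When $B$ has finished its main block, each $c_k$ has changed from $0$ to $1$ at least $|r_1|$ times. This gives the following property, under PSO as well as under SC.

> **(C)** When $B$ has finished $M_B$, every $D_k$ has issued at least $|r_1|$ stores to $z_k$, each followed by a store to $c_k$. If another thread later loads $0$ from $z_k$, all of these stores to $z_k$ are still buffered.

In a blocking choice, $|r_1|$ is at least the length of a solution. The difficulty is to make *every other* computation equivalent to an SC computation, although many of them have cyclic traces. We use the programs below, in which all stores outside the counter threads are fenced.

Program $\mathcal V_n$ uses Encoding I, counter threads $D_1,\dots,D_n$, and a further gate $y$ owned by $A$:

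$$
\begin{aligned}
A:&\quad \mathsf{close}(y);\ \mathsf{await}(z_1{=}0);\dots;\mathsf{await}(z_n{=}0);\ M_A[\mathsf{pass}(x)];\ \mathsf{open}(y)\\
B:&\quad M_B[\mathsf{close}(x)];\ \mathsf{pass}(y);\ \mathsf{open}(x).
\end{aligned}
$$

Program $\mathcal W$ uses Encoding II, one counter thread $D_1$, and flags $s$ and $e$:

$$
\begin{aligned}
A:&\quad M_A[s\leftarrow1];\ e\leftarrow1\\
B:&\quad M_B[\mathsf{close}(x)];\ \mathsf{await}(e{=}1);\ \mathsf{open}(x)\\
C:&\quad \mathsf{await}(s{=}1);\ \mathsf{pass}(x);\ \mathsf{load}\ z_1.
\end{aligned}
$$

**Proposition 3 (Counters).** *Let the PCP instance have a shortest solution of length $L$. Then $\mathcal V_n$ and $\mathcal W$ have $\equiv_{\rm val}$-violations. Every $\equiv_{\rm read}$-violation of $\mathcal V_n$, and every $\equiv_{\rm st}$-violation of $\mathcal W$, reaches a state in which each counter thread buffers at least $L$ delayed stores.*

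The proof is in the appendix.

*Proof (of Theorem 3).* Program $\mathcal V_n$ is computable from the instance. If all solvable instances satisfied $L\le f(|\mathcal V_n|)$, exhaustive search would decide PCP. So some solvable instance has $L>f(|\mathcal V_n|)$, and Proposition 3 gives the first claim. The same argument with $\mathcal W$ gives the second. ∎

## 10 Discussion

Among the notions in Figure 1, locality, singularity, and decidability hold exactly for those that keep both the sources and the last stores. These notions define the same robust programs as traces do. Each of the others accepts more programs, but has an undecidable robustness problem and no computable bound on delays.

Theorems 2 and 3 use full fences, as the singularity theorem permits. We do not know whether they hold for programs without any fences, or whether reads-from robustness is decidable for release/acquire. Our results also do not cover notions that record information absent from the trace, such as the global order of stores in [1].

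## A Missing Proofs

### A.1 Schedules

*Proof (of Lemma 4).* The word $\mathrm{ask}(u)$ consists of $|u|+1$ pairs, each a letter followed by $\#$. It is a subsequence of $\mathrm{offer}(v)$ exactly if greedy matching consumes all pairs. A block $\bar v_i\#ab\#$ consumes exactly one pair if the next pair starts with $v_i$. Otherwise it consumes two pairs, or the only remaining one.

If $u=v$, each block consumes one pair, and one pair is left over. If $|u|<|v|$, there are at least as many blocks as pairs. If $|u|=|v|$ and $u\neq v$, the block at the first mismatch consumes two pairs, and the other blocks suffice for the rest. ∎

*Proof (of Proposition 2).* A thread is *active* from its first pass of a ring gate until the last operation of its block. Its *position* is the number of ring passes it has made. Let $\delta$ be the position of $B$ minus the position of $A$. The differences between the positions of the jobs are as follows.

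| | $R_1$ | $R_2$ | $R_3$ | $R_4$ |
|---|---|---|---|---|
| $Q$ | 1 | 4 | 7 | 10 |
| $P$ | 13 | 16 | 19 | 22 |

Thus the numbers $3d+1$ with $0\le d\le7$ correspond one-to-one to the tests.

**Only if.** Consider an early schedule. An active thread $T$ at position $j$ keeps $T_j$ closed. The other thread therefore cannot move to a position congruent to $j$ modulo 3.

When $A$ becomes active, $B$ has set $\mathit{go}$ and has not executed its mark. So $B$ is active at a position between 1 and 23, and $0\le\delta\le22$. While both threads are active, $\delta$ changes by one at a time and is never divisible by 3. Hence there is a fixed $d\in\{0,\dots,7\}$ with $\delta\in\{3d+1,3d+2\}$ throughout this period.

Let $X\in\{P,Q\}$ and $R\in\{R_1,\dots,R_4\}$ be the jobs whose positions $i$ and $j$ satisfy $j-i=3d+1$. Since $\delta>0$, thread $B$ finishes first. At that moment, the position of $A$ is at least

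$$36-(3d+2)=i+35-j\ge i+1.$$

Moreover, $j>23$. So both $X$ and $R$ are executed while both threads are active.

While $A$ runs $X$, thread $B$ is at position $j$ or $j+1$. While $B$ runs $R$, thread $A$ is at position $i-1$ or $i$. In either case, the gates of the common test are closed, apart from flashes, for as long as the guest runs. So each pass of the guest falls into a flash of the same gate. Consecutive letters of $\mathrm{ask}(u)$ differ, so consecutive passes fall into different flashes. Hence $\mathrm{ask}(u)\sqsubseteq\mathrm{offer}(v)$, and the choice is not blocking.

**If.** Let the test of $X$ and $R$ be satisfied, and let their positions differ by $3d+1$. We execute each step without interruption, together with the operations of insertion 3 that follow it.

First run $B$ through step $3d+2\le23$, without executing its mark. Then run $A$ through step 1 and its mark. Now $\delta=3d+1$. From here on the threads take steps alternately, beginning with $B$. Once $B$ has finished, $A$ finishes alone and finds all gates open. Between steps, an active thread keeps only the ring gate of its position closed. As $\delta$ alternates between $3d+1$ and $3d+2$, all ring passes are legal.

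While both threads are active, we execute jobs only when $\delta=3d+1$. That is, when $B$ reaches a job, it first waits for the next step of $A$. At these moments, the position of $A$ is $0$ modulo 3 exactly if that of $B$ is $1$ modulo 3. So if one thread is at a job, the other is at distance $0$ or at least $3$ from each of its own jobs. The gates of a job at distance at least $3$ are open.

Consequently, if only one thread is at a job, it can run the job alone. If both are, the jobs are $X$ and $R$, and only the gates of their common test can obstruct them. Fix an embedding of $\mathrm{ask}(u)$ into $\mathrm{offer}(v)$. Run the host, and during each flash used by the embedding advance the guest through the matching pass. Then finish the guest. The result is an early schedule. ∎

### A.2 Delays

*Proof (of Proposition 3).* We begin with a rearrangement used for both programs. Given a computation $\tau$, sort its accesses by time and remove the loads of the addresses $z_k$. Move each store to $z_k$ directly before the store $c_k\leftarrow1$ that follows it in program order, or to the end if there is none. Call the result $\sigma_\tau$.

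The stores to $c_k$ land in program order, all stores outside the counter threads are fenced, and no load reads from a buffer. Hence $\sigma_\tau$ respects program order. Executed under SC, it has the store order of $\tau$ and gives each remaining load the source it has in $\tau$.

**Program $\mathcal V_n$ has a violation.** Take a blocking choice. Run $B$ to its end, with the counter threads supplying the values of the $c_k$ and buffering all stores to the $z_k$. Then run $A$, and finally empty the buffers. All awaits succeed.

Suppose an SC computation has this history. The load of $z_1$ precedes all stores to $z_1$. As $r_1$ is not empty, one of these stores precedes $\mathsf{pass}(y)$ by (C). So $\mathsf{close}(y)$ precedes $\mathsf{pass}(y)$. By Lemma 3, the order is

$$\mathsf{pass}(x),\quad \mathsf{open}(y),\quad \mathsf{pass}(y),\quad \mathsf{open}(x).$$

By Lemma 3 again, $\mathsf{pass}(x)$ precedes $\mathsf{close}(x)$. This gives an early schedule, contradicting Proposition 2.

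**Every violation of $\mathcal V_n$ buffers many stores.** Call $\tau$ *critical* if it contains the load $\mathsf{open}(y)$, and $\mathsf{pass}(y)$ lands before $\mathsf{close}(y)$.

Assume $\tau$ is not critical. In $\sigma_\tau$, move $\mathsf{close}(y)$, if present, to the front, and insert behind it the loads of the $z_k$ that returned $0$. A load of some $z_k$ that returned $1$ is the last access of $A$. Insert it directly after its source.

This can change the store order only on $y$, and only if $\mathsf{pass}(y)$ landed before $\mathsf{close}(y)$. In that case $\mathsf{open}(y)$ is absent, so no store to $y$ is read. We have obtained an SC computation that is $\equiv_{\rm read}$-equivalent to $\tau$.

Assume $\tau$ is critical. Then both main blocks are finished, all loads of the $z_k$ return $0$, and $\mathsf{open}(y)$ reads from $\mathsf{close}(y)$. If the choice is not blocking, consider the sequence

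$$\mathsf{close}(y);\ \text{loads of the }z_k;\ S;\ \mathsf{open}(y);\ \mathsf{pass}(y);\ \mathsf{open}(x),$$

where the last load is included only if it occurs in $\tau$. Here $S$ is a schedule of the main blocks, chosen as follows.

- If $\mathsf{open}(x)$ returns $1$ in $\tau$, it reads from $\mathsf{close}(x)$. Let $S$ be an early schedule.
- Otherwise $\mathsf{open}(x)$ is absent or reads from $\mathsf{pass}(x)$. Let $S$ be the serial schedule.

Insert the stores of the counter threads after the loads of the $z_k$, in the same order relative to the accesses of $B$ as in $\sigma_\tau$. Under SC, every load now has the source it has in $\tau$. For each address, the stores that are read belong to one thread. So this computation is $\equiv_{\rm read}$-equivalent to $\tau$.

An $\equiv_{\rm read}$-violation is therefore critical and has a blocking choice. Lemma 5 gives $|r_1|\ge L$. Thread $B$ finishes $M_B$ before $\mathsf{close}(y)$ lands, and afterwards $A$ loads $0$ from every $z_k$. By (C), each counter thread buffers at least $L$ delayed stores when $B$ finishes $M_B$.

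**Program $\mathcal W$ has a violation.** Take a blocking choice. Run $M_B$ together with $D_1$, buffering the stores to $z_1$. Then run $A$, the rest of $B$, and $C$, and finally empty the buffer. All awaits succeed and the load of $z_1$ returns $0$.

In an SC computation with this history, the following would occur in this order: $s\leftarrow1$, $\mathsf{pass}(x)$, the load of $z_1$, the first store to $z_1$, and, by (C), $\mathsf{open}(x)$. By Lemma 3, $\mathsf{pass}(x)$ would precede $\mathsf{close}(x)$, and so would $s\leftarrow1$. This gives an early schedule, contradicting Proposition 2.

**Every violation of $\mathcal W$ buffers many stores.** Each address has one writer, so computations with the same history are $\equiv_{\rm st}$-equivalent. Consider a computation $\tau$. If it has no load of $z_1$, then $\sigma_\tau$ is an SC computation with its history. If the load returns $1$, append it to $\sigma_\tau$. So let the load return $0$. Then $\mathsf{pass}(x)$ has succeeded, reading either the initial value or $\mathsf{open}(x)$.

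In the first case, $\mathsf{close}(x)$ has not landed at the time of $\mathsf{pass}(x)$. Since $R_1$ follows the mark of $B$, no load of $c_1$ precedes $\mathsf{pass}(x)$ in $\sigma_\tau$. Insert the load of $z_1$ directly after $\mathsf{pass}(x)$, and postpone the earlier stores of $D_1$ to just behind this load. The result is an SC computation with the history of $\tau$.

In the second case, both main blocks are finished. If the choice is not blocking, take an early schedule and run $C$ directly after the mark of $A$. Append $e\leftarrow1$, $\mathsf{await}(e{=}1)$, and $\mathsf{open}(x)$. Insert the stores of $D_1$ after the mark of $B$, in the same order relative to the loads of $c_1$ as in $\sigma_\tau$. Thread $C$ finds $x$ and $z_1$ at their initial values, so this is again an SC computation with the history of $\tau$.

An $\equiv_{\rm st}$-violation therefore falls into the second case and has a blocking choice, so $|r_1|\ge L$. Thread $C$ loads $0$ from $z_1$ after $B$ has finished $M_B$. By (C), $D_1$ then buffers at least $L$ delayed stores. ∎
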